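# Analogical Extension in the Worst Case: Either Error-free or Wrong Half of the Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Boolean training set can be enlarged by means of analogical proportions, and this is known to be error-free for every sample exactly when the labeling function is affine. In this paper, we ask how many errors the worst sample produces when the function is not affine. We prove that every non-affine function of $m$ variables has a correctly labeled sample of size at most $2^{m/2+o(m)}$ whose extension is wrong on a fraction $1/2-o(1)$ of the whole universe. For the Standard modeling of analogy, the fraction is at least $1-\varepsilon-o(1)$, where $\varepsilon>0$ is the distance to the affine functions. Nearly affine functions can thus be mislabeled almost everywhere. These bounds are tight for samples of size $o(2^m)$. We also characterize the points that no sample can mislabel, and we show that the Standard and Klein modelings have different worst cases.

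## 1 Introduction

When examples are scarce, one may try to manufacture new ones. Analogical proportions, that is, statements "$a$ is to $b$ as $c$ is to $d$", allow a fourth example to be built from three known ones [Bayoudh *et al.*, 2007]. Its label is then chosen by a majority vote among the triples that produce it [Hug *et al.*, 2016].

[Couceiro *et al.*, 2017] call a Boolean function Analogy Preserving (AP) if this process never errs, whatever the sample. They prove that the AP functions are the affine ones. For any other function, their argument provides a sample of three examples that mislabels one point. This leaves room for a reassuring picture, in which a function close to being affine can only suffer a few errors.

We show that the opposite holds. A single exception to an affine rule is enough for a small, correctly labeled sample to mislabel almost the entire universe. More generally, as the dimension grows, the worst-case error is either zero or at least $1/2-o(1)$. The wrong labels are elected unanimously, so reweighting the votes does not help.

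Section 2 reviews what is known about the reliability of analogical extension. Section 3 gives the definitions and states the problem. Section 4 solves it for the Standard modeling. Section 5 treats the Klein modeling and the tightness of the bounds.

## 2 Assessing an Analogical Extension

The reliability of an extension can be examined in three ways.

1. One may require that no error ever occurs. This leads to the AP functions, and to the Galois theory of [Couceiro and Lehtonen, 2024].
2. One may draw the sample at random. The experiments of [Couceiro *et al.*, 2017] indicate a gradual loss of quality as the function moves away from the affine ones. [Couceiro *et al.*, 2018] give a bound of $4\varepsilon$ on the probability of error at distance $\varepsilon$. [Cunha *et al.*, 2026] refute a tail form of that bound, by showing that for a conjunction of four variables a random sample often causes at least one error.
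3. One may keep the quantification over all samples and count the errors. To our knowledge this has not been done, and it is the option taken here. It is akin to clean-label poisoning, where an adversary supplies examples but cannot falsify their labels [Shafahi *et al.*, 2018; Blum *et al.*, 2021].

Several of our tools have antecedents. Covering a cube by sums of coordinate subcubes is the usual construction of a thin additive basis. The first voter of Section 4.3 is the query pattern of the Diamond test [Dinur and Golubev, 2019], whose analysis by [Westover *et al.*, 2024] also uses hypercontractivity. Deducing structure from rare violations by reverse hypercontractivity is an idea of [Mossel, 2012]. Intersecting families are related to functions of few variables in [Dinur and Friedgut, 2009]. The Fourier computation of Section 5.1 follows [Bellare *et al.*, 1996].

## 3 Samples, Votes and Errors

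Let $\mathbb B=\{0,1\}$ and $N=2^m$. We write $\oplus$ for addition modulo 2 and $\mu$ for the uniform measure on $\mathbb B^m$. The class of affine functions is $L$, and $\mathrm{dist}(f,g)=\mu(f\ne g)$. Since $L$ is closed under negation, $\mathrm{dist}(f,L)\le 1/2$. The number of essential variables of $f$ is $\mathrm{ess}(f)$.

For $u\subseteq[1,m]$, the point $x^u$ is obtained from $x$ by flipping the components in $u$. We write $i$ for the singleton $\{i\}$. Throughout, $m$ is large, and asymptotic terms are uniform in the functions involved.

### 3.1 Proportions and Voters

In the **Standard** modeling [Miclet and Prade, 2009], $a:b::c:d$ holds if $a+d=b+c$ componentwise over the integers. In the **Klein** modeling [Klein, 1983], it holds if $a\oplus b\oplus c\oplus d=0$.

Fix $f:\mathbb B^m\to\mathbb B$. A **voter** of $x$ is a triple $(a,b,c)$ with $a:b::c:x$. If $f(a):f(b)::f(c):y$ is solvable, the voter votes for the solution, which is $f(a)\oplus f(b)\oplus f(c)$. Otherwise it abstains. This happens only in the Standard modeling, when $f(b)=f(c)\neq f(a)$. A voter of $x$ is **misleading** if it votes for $\neg f(x)$.

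The Standard voters of $x$ are the $3^m$ triples $(x^{u\cup v},x^u,x^v)$ with $u$ and $v$ disjoint. We denote such a voter by $(u,v)$, and we let $r(x)$ be the proportion of them that are misleading. Inspecting the eight label patterns gives the following.

**Property 1.** *Let $h(u)=f(x^u)\oplus f(x)$. The Standard voter $(u,v)$ is not misleading iff*
$$h(u)=1\text{ or }h(v)=1\quad\Longrightarrow\quad h(u\cup v)=h(u)\oplus h(v).$$

### 3.2 The Worst-case Problem

Given a sample $S\subseteq\mathbb B^m$ labeled by $f$, the **analogical extension** labels each $x\notin S$ that receives a vote from $S^3$. It follows the majority and breaks ties at random.

**Definition 1.** *The error $\mathrm{err}(S,f)$ is the fraction of $\mathbb B^m$ that gets a wrong label, a tie counting for one half. A point $x\notin S$ is **fooled** by $S$ if it receives at least one vote and all its votes are wrong.*

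The quality $\omega(S,f)$ of [Couceiro *et al.*, 2017] is the proportion of correct labels among the new ones, so $\omega(S,f)\le 1-\mathrm{err}(S,f)$. Their theorem says that $\max_S\mathrm{err}(S,f)=0$ iff $f\in L$.

**Problem 1.** *How large must $\max_S\mathrm{err}(S,f)$ be when $f$ is not AP, and how does this depend on $\mathrm{dist}(f,L)$?*

### 3.3 Correlated Points

Let $|\rho|<1$. A pair $(x,y)$ is **$\rho$-correlated** if $x$ is uniform and $y$ is obtained by flipping each component of $x$ independently with probability $(1-\rho)/2$.

**Property 2.** *For such a pair and all $A,B\subseteq\mathbb B^m$,*
$$\big(\mu(A)\mu(B)\big)^{\frac1{1-|\rho|}}\le P[x\in A,\ y\in B]\le\big(\mu(A)\mu(B)\big)^{\frac1{1+|\rho|}}.$$

The upper bound is the hypercontractive inequality for two sets (see [O'Donnell, 2014]). The lower bound is its reverse form [Mossel *et al.*, 2006]. The case $\rho<0$ follows by complementing $y$.

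## 4 The Worst Case of the Standard Modeling

This section deals only with the Standard modeling. We first identify the points that cannot be fooled. We then give two ways of building bad samples, and show that one of them always applies.

### 4.1 Safe Points

Call $x$ **safe** if $r(x)=0$, and let $\sigma(f)$ be the measure of the set of safe points. Clearly $\mathrm{err}(S,f)\le1-\sigma(f)$ for all $S$.

**Proposition 1.** *Let $f\notin L$. A point $x$ is safe iff the family $\mathcal F=\{u: f(x^u)\ne f(x)\}$ is closed under supersets and has no two disjoint members. Moreover,*
$$\sigma(f)\le\min\big(2^{1-\mathrm{ess}(f)},\ \mathrm{dist}(f,L)\big).$$

*Proof.* The condition is sufficient by Property 1. Conversely, let $x$ be safe.

Suppose that $h(i)=1$ for some $i$. Then $h(v\cup i)=h(v)\oplus1$ whenever $i\notin v$. For disjoint $u,v$ avoiding $i$, one of $u$ and $u\cup i$ is in $\mathcal F$, and Property 1 gives $h(u\cup v)=h(u)\oplus h(v)$ in both cases. Hence $f$ is affine, a contradiction.

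So $\mathcal F$ contains no singleton. By Property 1, adding one element to a member of $\mathcal F$ gives a member of $\mathcal F$, which is therefore closed under supersets. Two disjoint members would have their union outside $\mathcal F$, so there are none.

Let $k=\mathrm{ess}(f)\ge2$. For an essential variable $i$, fix $y$ with $f(y)\neq f(y^i)$. If $x$ is safe, then whichever of $y,y^i$ has label $f(x)$ agrees with $x$ at $i$. Thus the safe points with a given label have measure at most $2^{-k}$. Also $\mathrm{dist}(f,L)\ge2^{-k}$.

It remains to consider the case where both labels have safe points. As $\mathcal F$ contains no complementary sets, $|\mathcal F|\le N/2$, so $f$ is then balanced. As a function on $\mathbb B^k$, it takes the value 1 an even number of times, and so does every affine function. Hence $\mathrm{dist}(f,L)\ge2\cdot2^{-k}$. □

For example, the safe points of $x_1\wedge x_2$ are those with $x_1=x_2=0$.

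### 4.2 Choosing the Voters

Call $g$ **simple** if $g(x)=\varphi(\sum_i w_ix_i)$ for some $\varphi:\mathbb Z\to\mathbb B$ and integers $|w_i|\le m$. Affine functions and symmetric functions are simple. So are functions with at most $\log_2m+1$ essential variables, by taking powers of 2 as weights. Put $\delta=m^{-180}$.

**Property 3.** *Let $g$ be simple. Some sample of size at most $2^{m/3+o(m)}$ fools all but $o(N)$ of the points $x$ with $f(x)=g(x)$ and $r(x)\ge\delta$.*

*Proof.* A *frame* consists of a point $z$ and a partition $(I_1,I_2,I_3)$ of $[1,m]$. It assigns to each $x$ the voter of Table 1.

| | on $I_1$ | on $I_2$ | on $I_3$ |
|---|---|---|---|
| $a(x)$ | $\neg x$ | $z$ | $z$ |
| $b(x)$ | $z$ | $x$ | $z$ |
| $c(x)$ | $\neg z$ | $z$ | $x$ |

Table 1: The voter of $x$ in a frame.

As $x$ varies, the three rows range over three subcubes, called faces 1, 2 and 3. The components that are free in face $\ell$ are those of $I_\ell$. The voter of Table 1 is the only voter of $x$ taken from these faces in this order.

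Draw $K=m^{187}$ independent frames, with $z$ uniform and each index placed independently in a uniform block. For a fixed $x$, the voter $(u,v)$ given by such a frame is uniform. Indeed, among the six choices of a block and of $z_i$, two put $i$ in $u$, two put it in $v$, and two in neither.

*Unwanted voters.* Call an ordered triple of faces *regular* if it consists of faces $1,2,3$ or $1,3,2$ of one frame. Fix an irregular triple, and let $X$ be the set of points having a voter in it.

- Suppose it does not consist of the three faces of one frame. Each frame involved then has a block that is free in none of its listed faces. An index $i$ lies in all these blocks with probability at least $1/27$, and in that case $x_i$ is constant on $X$.
- Suppose it consists of the three faces of one frame, with face $\ell\in\{2,3\}$ first. For $i\in I_\ell$, the last two members of the voter both have the value $z_i$, which forces $x_i=z_i$.

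The indices are independent, so the expectation of $\mu(X)$ is at most $(53/54)^m$. The points having a voter in some irregular triple thus have expected measure at most $(3K)^3(53/54)^m=o(1)$.

*The sample.* For each frame, draw labels $e_1,e_2,e_3\in\mathbb B$ and integers $t_1,t_2,t_3\in[-m^2,m^2]$ uniformly and independently. Discard the frame unless $e_1:e_2::e_3:\neg\varphi(t_1+t_2+t_3)$ holds.

Through Table 1, a point of face $\ell$ determines $x$ on $I_\ell$. For each remaining frame and each $\ell$, put into $S$ the points of face $\ell$ that have label $e_\ell$ and satisfy $\sum_{i\in I_\ell}w_ix_i=t_\ell$. If $x$ has no voter in an irregular triple, all its voters in $S^3$ vote for $\neg g(x)$.

Now let $f(x)=g(x)$ and $r(x)\ge\delta$. A frame puts a voter of $x$ into $S^3$ whenever that voter is misleading and the $e_\ell,t_\ell$ match it. This has probability at least $\delta/(216m^6)$. So $x$ gets no vote with probability at most $e^{-m/216}$.

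Finally, by Hoeffding's inequality, all blocks have size at most $m/3+m^{2/3}$ with probability $1-o(1)$. Markov's inequality now provides an outcome with the required properties. □

### 4.3 A Single Exception Is Enough

When $f$ is very close to being affine, misleading voters are too rare for Property 3. We then build the whole sample around one exceptional example. Call a function **basic** if it is affine or has at most $\log_2m+1$ essential variables.

**Property 4.** *If $g$ is basic and $0<\mathrm{dist}(f,g)\le m^{-4}$, then some sample of size at most $2^{m/2+o(m)}$ fools $(1-o(1))N$ points.*

*Proof.* Let $E=\{x:f(x)\neq g(x)\}$. For $z\in E$ and a partition $(I,J)$ of $[1,m]$, consider the points
$$p=(x_I,z_J),\quad q=(z_I,x_J),\quad q'=(z_I,\neg x_J),\quad s=(x_I,\neg z_J).$$
Both $(z,p,q)$ and $(q',z,s)$ are voters of $x$.

Choose $z\in E$, $I$ and $x$ uniformly. Each of the four points arises from $z$ by independent flips of probability $1/4$ or $3/4$. By Property 2, it lies in $E$ with probability at most $\mu(E)^{1/3}\le m^{-4/3}$.

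If $g$ is not affine, condition on $I$ containing its essential variables, an event of probability at least $1/(2m)$. The probability that one of the four points is in $E$ remains at most $8m^{-1/3}$. We may thus fix $z,I,J$ such that $|I|,|J|=m/2+o(m)$, and such that the four points avoid $E$ for all but $o(N)$ choices of $x$. For both voters, the values of $g$ sum to $g(x)$ modulo 2.

The *profile* of a point is the pair formed by the fractions of $I$ and of $J$ on which it differs from $z$. Let $S$ consist of $z$ and of the points outside $E$ of the following three kinds, where "near" means within $1/10$ in each entry:

- equal to $z$ on $J$, with profile near $(\frac12,0)$;
- equal to $z$ on $I$, with profile near $(0,\frac12)$;
- equal to $\neg z$ on $J$, with profile near $(\frac12,1)$.

All but $o(N)$ points $x$ lie outside $E$, have profile near $(\frac12,\frac12)$, and satisfy $p,q,q',s\in S$. Fix such an $x$.

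For any voter $(a,b,c)\in S^3$ of $x$, the equation $a+x=b+c$ also holds for profiles. As $4/10<1/2$, it still holds after rounding profiles to multiples of $\frac12$. Doubling, we need $b+c-a=(1,1)$ with terms among $(0,0),(1,0),(0,1),(1,2)$. The only solutions are
$$(1,0)+(0,1)-(0,0)\quad\text{and}\quad(0,0)+(1,2)-(0,1).$$
Up to exchanging $b$ and $c$, the only voters of $x$ in $S^3$ are therefore $(z,p,q)$ and $(q',z,s)$.

Each contains exactly one point of $E$, so it either abstains or votes for $\neg g(x)=\neg f(x)$. If the first abstains, then $g(p)=g(q)=g(z)$, so $g(x)=g(z)$. If the second abstains, then $g(q')=g(z)\neq g(s)$, so $g(x)\ne g(z)$. They cannot both abstain, and $x$ is fooled. □

### 4.4 When Misleading Voters Are Rare

The next statement is a robust counterpart of Proposition 1. It ensures that no function escapes both constructions.

**Property 5.** *If $\mu(r<\delta)>2/m$, then $f$ is within distance $m^{-4}$ of a basic function.*

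*Proof.* Put $\tau=m^{-6}$, so that $\delta=\tau^{30}$. Negating $f$ if necessary, we may assume that
$$Z=\{x: r(x)<\delta,\ f(x)=0\}$$
has measure at least $1/m$. Let $F=f^{-1}(1)$ and $\partial_if(x)=f(x)\oplus f(x^i)$. For $s,e\in\mathbb B$, let $Z^i_{s,e}$ and $F^i_{s,e}$ be the parts of $Z$ and $F$ where $x_i=s$ and $\partial_if(x)=e$.

We will use the following fact twice. If a function $g$ has $\mu(\partial_i g=1)\le\tau$ for all $i$ outside a set $T$, then $g$ is within $m\tau$ of a function of the variables in $T$. To see this, resample the other variables one at a time, then fix their new values.

*Step 1: for all $i,s,e$,*
$$\mu(Z^i_{s,e})\,\mu(F^i_{s,\neg e})\le\tau^{10}.\tag{1}$$

Take $x$ and a voter $(u,v)$ uniformly, and condition on $u$ and on the components of $x$ in $u$. Then $x$ and $x^v$ are independent uniform points of a subcube. Let $\alpha$ be the conditional probability that $x\in Z$ and $x^u\in F$. Let $\beta$ be the fraction of points $y$ of the subcube with $f(y)=f(y^u)$.

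If the first event holds and $y=x^v$ has the second property, the voter is misleading. Hence $\mathbb E[\alpha\beta]\le\delta$.

Now suppose that $x\in Z^i_{s,e}$ and $x^u\in F^i_{s,\neg e}$. Then $i\notin u$, the first event holds, and $y=x^i$ has the second property. When $i\notin u$, the point $x^i$ is also uniform in the subcube. So this situation has probability at most $\mathbb E[\min(\alpha,\beta)]\le\sqrt\delta$. As $(x,x^u)$ is $\frac13$-correlated, Property 2 gives (1).

*Step 2: the case of few variables.* Let $T=\{i:\mu(\partial_if=1)>\tau\}$. For $i\in T$, choose $s_i$ with $\mu(F^i_{s_i,1})\ge\tau/4$. By (1), $\mu(Z^i_{s_i,0})\le\tau$.

Suppose that $\mu(Z^i_{s_i,1})\le\tau$ for every $i\in T$. The subcube defined by $x_i=\neg s_i$ for $i\in T$ then has measure at least $1/m-2m\tau\ge1/(2m)$. So $|T|\le\log_2m+1$, and $f$ is within $m\tau$ of a basic function.

We may therefore fix $i$ and $s$ with $\mu(F^i_{s,1})\ge\tau/4$ and $\mu(Z^i_{s,1})>\tau$.

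*Step 3: for this $i$, $\mu(\partial_if=0)\le\tau^2$.* Let $Y_e=\{x:f(x)=f(x^i)=e\}$. By (1), $\mu(Y_1)=2\mu(F^i_{s,0})\le2\tau^9$. It remains to bound $\mu(Y_0)$.

Take $x$ uniform. Independently for each index other than $i$, put it in $u$ with probability $1/3$ and, independently, in $t$ with probability $2/3$. Put each element of $t\setminus u$ in $v$ with probability $3/4$, and let $w=t\setminus v$. Both $(u,v)$ and $(v,w)$ are then uniform pairs of disjoint sets avoiding $i$. Hence each of
$$(u,v),\quad(u,v\cup i),\quad(v,w),\quad(v,w\cup i),\quad(v\cup i,w)$$
is a uniform voter conditioned on an event of probability $1/3$.

Assume that $x\in Z$ and $x^u\in F$, that none of these five voters is misleading, and that $x^{u\cup v},x^w\notin Y_1$. We claim that $x^t\notin Y_0$. Apply Property 1, noting that $f(x)=0$ and $h(u)=1$.

1. If $h(v)=h(v\cup i)=0$, the first two voters give $x^{u\cup v}\in Y_1$, which is excluded.
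2. If $h(v)=1$, then $h(t)=\neg h(w)$ and $h(t\cup i)=\neg h(w\cup i)$. These are not both 0, since $x^w\notin Y_1$.
3. If $h(v)=0$ and $h(v\cup i)=1$, then $h(t)=1$ when $h(w)=1$, and $h(t\cup i)=1$ when $h(w)=0$.

This proves the claim, and so
$$P[x\in Z,\ x^u\in F,\ x^t\in Y_0]\le15\delta+2\mu(Y_1)\le5\tau^9.\tag{2}$$

Let $Z'$ be the set of $x\in Z^i_{s,1}$ with $P_u[x^u\in F]\ge\tau^4$. A $\frac13$-correlated pair falls in $(Z^i_{s,1}\setminus Z')\times F^i_{s,1}$ with probability at most $\tau^4<(\tau^2/8)^{3/2}$. By Property 2, $\mu(Z^i_{s,1}\setminus Z')\le\tau/2$, so $\mu(Z')\ge\tau/2$.

The set $Y_0$ is invariant under flipping $i$, so Property 2 applies to $x\in Z'$ and $x^t\in Y_0$ with $\rho=-\frac13$. As $u$ and $t$ are independent, the left side of (2) is at least $\tau^4(\tau\mu(Y_0)/2)^{3/2}$. Thus $\mu(Y_0)\le6\tau^{7/3}$, which completes this step.

*Step 4: $f$ is nearly affine.* Let $j\neq i$, and choose $s',e_j$ with $\mu(Z^j_{s',e_j})\ge1/(4m)$. Put
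$$X=\{x:x_j=s',\ \partial_jf(x)\neq e_j\}.$$
By (1), $\mu(X\cap F)\le\tau^2$. If $x\in X$ and $\partial_if(x)=\partial_if(x^j)=1$, then $x^i\in X$, and one of $x,x^i$ lies in $F$. By Step 3, $\mu(X)\le4\tau^2$. Hence $\mu(\partial_jf\ne e_j)=2\mu(X)\le\tau$.

With $e_i=1$, the function $f\oplus\bigoplus_je_jx_j$ is therefore within $m\tau$ of a constant. □

### 4.5 A Bound for Every Function

We can now put the pieces together.

**Proposition 2.** *Let $f\notin L$ and let $g$ be simple. In the Standard modeling, some sample of size at most $2^{m/2+o(m)}$ fools a fraction of $\mathbb B^m$ at least*
$$1-\sigma(f)-\mathrm{dist}(f,g)-o(1).$$

*Proof.* If $\mu(r<\delta)\le2/m$, apply Property 3. Otherwise, by Property 5, $f$ is within $m^{-4}$ of a basic function. If $f$ differs from that function, apply Property 4. If not, then $\mathrm{ess}(f)\le\log_2m+1$. Every point that is not safe then has $r(x)\ge3^{-\mathrm{ess}(f)}\ge\delta$, and Property 3 applies again. □

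In particular, $\max_S\mathrm{err}(S,f)=1-\sigma(f)-o(1)$ for every simple $f\notin L$. The limit is $3/4$ for $x_1\wedge x_2$, and 1 for the majority of $m$ variables. Our main result follows.

**Proposition 3.** *Let $f\notin L$. In the Standard modeling, some sample of size at most $2^{m/2+o(m)}$ fools a fraction of $\mathbb B^m$ at least $1-\mathrm{dist}(f,L)-o(1)$.*

*Proof.* We use Propositions 1 and 2. If $\mathrm{ess}(f)\le\log_2m+1$, take $g=f$ and recall that $\sigma(f)\le\mathrm{dist}(f,L)$. Otherwise $\sigma(f)\le1/m$, and we take for $g$ a nearest affine function. □

## 5 The Klein Modeling & Tightness

### 5.1 Bad Samples for the Klein Modeling

**Proposition 4.** *Let $\mathrm{dist}(f,L)=\varepsilon=k/N$ with $k\ge1$. In the Klein modeling, some sample of size $O(2^{m/2})$ fools a fraction of $\mathbb B^m$ at least*
$$\max\Big(\tfrac12,\ 1-\varepsilon-O(k^{-1/2})\Big)-o(1).$$

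*Proof.* Let $g$ be a nearest affine function, $E=\{x:f(x)\ne g(x)\}$, and $G=\mathbb B^m\setminus E$. A voter of $x\in G$ is misleading iff it contains an odd number of points of $E$.

Let $H=(-1)^{f\oplus g}$. By the choice of $g$, all its Fourier coefficients have modulus at most $\lambda=\hat H(0)=1-2\varepsilon$. For any $x$ and uniform $a,b$, Parseval's identity gives
$$\begin{aligned}8\,P[a\in E,\ b\in G,\ a\oplus b\oplus x\in G]&=(1-\lambda)(1+\lambda)^2-\sum_{\xi\ne0}\hat H(\xi)^3(-1)^{\xi\cdot x}\\&\ge(1-\lambda^2)(1+\lambda)-\lambda(1-\lambda^2)\\&=4\varepsilon(1-\varepsilon).\end{aligned}$$
So for $a$ uniform in $E$, both $b$ and $a\oplus b\oplus x$ lie in $G$ with probability at least $1/4$.

Put $n=\min(k,m)$, and choose $q=2^\ell$ with $N/(4\sqrt n)<q^2\le N/\sqrt n$. Independently and uniformly, draw $a_1,\dots,a_n\in E$ and two affine maps $b,c:\mathbb B^\ell\to\mathbb B^m$, with images $U$ and $V$. The values of each map are uniform and pairwise independent. Let
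$$S=\{a_1,\dots,a_n\}\cup\big((U\cup V)\cap G\big).$$

Fix $x$. Let $W$ count the triples $(j,y,y')$ such that $a_j\oplus b(y)\oplus c(y')=x$ and $b(y),c(y')\in G$. Then $\mathbb E[W]\ge nq^2/(4N)\ge\sqrt n/16$.

Two of these events are independent if their triples differ in all three places. Given one event, another has probability at most $1/k$ if it has the same $(y,y')$, and at most $1/N$ otherwise. Hence
$$\mathrm{Var}[W]\le\mathbb E[W]\Big(1+\frac nk+\frac{q^2+2nq}N\Big)\le4\,\mathbb E[W].$$
By Chebyshev's inequality, $P[W=0]=O(n^{-1/2})$.

On the other hand, sums of three points of $U\cup V$ take at most $2q+2q^2$ values, because $U$ and $V$ are affine subspaces. Triples with exactly two points in $E$ reach at most $2qn^2$ points. So only $O(N/\sqrt n)$ points of $G$ get a correct vote, and some outcome fools a fraction $1-\varepsilon-O(n^{-1/2})$. This proves the second bound, and also the first when $k\ge m$.

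If $k<m$, translate so that $0\in E$. Let $d=\lfloor m/2\rfloor$, and set
$$U=\{1\}\times\mathbb B^d\times\{0\}^{m-1-d},\qquad V=\{1\}\times\{0\}^d\times\mathbb B^{m-1-d}.$$
Take $S=\{0\}\cup((U\cup V)\cap G)$. If $x\ne0$ and $x_1=0$, every voter of $x$ in $S^3$ consists of $0$ and two points of $G$. All but $O(k\sqrt N)$ of these $x$ lie in $G$ and have such a voter. □

### 5.2 The Bounds Are Tight

A function that differs from an affine one at a single point has worst-case error $1-o(1)$ in the Standard modeling. The Klein modeling behaves differently.

**Proposition 5.** *If $\mathrm{dist}(f,L)=1/N$, then in the Klein modeling $\mathrm{err}(S,f)\le\frac12+\frac32N^{-1/2}$ for every sample $S$.*

*Proof.* Translate the exceptional point to 0. If $0\notin S$, only 0 can be mislabeled. Otherwise let $S'=S\setminus\{0\}$ and $n=|S'|$. Let $R_j(x)$ count the $j$-element subsets of $S'$ with sum $x$.

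A point $x\notin S$ gets $6R_2(x)$ wrong votes and $6R_3(x)$ correct ones. Let $X$ be the set of $x\notin S$ with $R_2(x)\ge\max(1,R_3(x))$. It contains every point that may be mislabeled. For $x\in X$,
$$\sum_{s\in S'}R_2(x\oplus s)=3R_3(x)\le3R_2(x).$$
Divide by $R_2(x)$, sum over $X$, and pair $(x,s)$ with $(x\oplus s,s)$. Since $t+1/t\ge2$, there are at most $3|X|$ pairs $(x,s)$ with $x,x\oplus s\in X$.

Each $s$ yields at least $2|X|-N$ such pairs, so $n(2|X|-N)\le3N$. If $|X|>N/2$, then $n\ge\sqrt N$, because $|X|\le n^2/2$. The bound follows. □

The dependence on the distance cannot be improved either, unless the sample is a constant fraction of the universe.

**Proposition 6.** *Fix $0<\varepsilon\le1/2$ and a bound $n=o(N)$. There are functions $f$ with $\mathrm{dist}(f,L)=\varepsilon+o(1)$ such that, in both modelings, $\mathrm{err}(S,f)\le1-\varepsilon+o(1)$ whenever $|S|\le n$.*

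*Proof.* Let each $f(x)$ equal 1 independently with probability $\varepsilon$. Hoeffding's inequality and a union bound over $L$ give the distance, with probability $1-o(1)$.

Fix $S$ and condition on its labels, which determine all the votes. The contributions of the other points to the error are independent and have mean at most $1-\varepsilon$. So $\mathrm{err}(S,f)>1-\varepsilon+\eta$ has probability at most $e^{-2\eta^2N}$. There are only $e^{o(N)}$ samples of size at most $n$, and a union bound succeeds if $\eta$ tends to 0 slowly enough. □

Finally, the exponent $m/2$ in the sample size is optimal. For a function with one exceptional point, every error elsewhere needs a voter containing that point, so there are at most $|S|^2+1$ errors.

Problem 1 is thus answered: **in both modelings, a function is either AP, or is mislabeled on a fraction $1/2-o(1)$ of the universe by the extension of some small sample.** For samples of size $o(N)$ and functions at distance $\varepsilon+o(1)$ from $L$, with $\varepsilon>0$ fixed, the error that can always be forced is $1-\varepsilon+o(1)$.

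## 6 Conclusion and Future Works

We have shown that the guarantee enjoyed by AP functions on all samples does not survive any departure from affinity. Under the Standard modeling, at distance $\varepsilon>0$ from $L$, the quality $\omega$ can fall to $\varepsilon+o(1)$ on an extension that covers about half of the universe or more. The good behavior observed for approximate AP functions therefore relies on how the samples are drawn.

Two questions remain. First, our bounds are asymptotic and their constants are poor, so the worst case in small dimensions is still to be determined. Second, Proposition 5 shows that the constant $1/2$ is optimal for the Klein modeling with samples of any size. For the Standard modeling, we have proved this only for samples of size $o(2^m)$.
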